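# On-Policy Model Error Beyond Equilibria: A Sharp Dimension Barrier for the Return Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deterministic closed loop contracts to an equilibrium, the long-run return gap of a sufficiently regular model is linear in its error under the true invariant measure. That measure is then a point mass. We ask for the best guarantee that *any* deterministic system can offer when its invariant measure is spread out. Suppose the closed loop preserves a measure comparable to volume on a closed connected $D$-dimensional manifold. We prove that, whatever the dynamics, there are uniformly Lipschitz models with on-policy $L^p$ error $O(\delta^{D+1+D^2/p})$ and normalized return gap at least $\delta$, along a sequence $\delta\to0$. On a limit cycle, for example, no guarantee can beat the cube root of the mean error or the fifth root of the mean-squared error. The exponent is optimal for every $D$ and $p$. It is attained by Diophantine tori, for which we determine the worst-case gap up to constants at every horizon and every integer order of model smoothness. The main tool is a closing lemma for pseudo-orbits, proved by isoperimetry and induction on scales.

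## 1 Introduction

A world model is trained where the system spends its time, so one would like its error there to certify its predictions. The paper *On-Policy Model Error Suffices* [OMES] provides such a certificate for contracting closed loops. Its leading term is linear in the one-step error averaged under the true invariant measure $\mu$. As that paper observes, deterministic contraction makes $\mu$ a point mass. It offers limit cycles as a deterministic setting in which the average is nontrivial, and sketches a linear bound for them.

This raises a question about all dynamical systems at once. Is there a deterministic closed loop with a spread-out invariant measure that admits a linear certificate? If there is none, how close can the most favorable system come?

**Main focus.** We show that the dimension of the attractor sets the limit (Theorem 1). The result assumes no ergodicity, invertibility, or quasi-periodic structure. We also show that the limit is reached (Theorem 2). The table gives the error tolerance that certifies long-run accuracy $\delta$ for Lipschitz models on the best system of each dimension.

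| Attractor dimension | Supremum error | Mean on-policy error | On-policy MSE |
|---|---|---|---|
| $1$ | $\delta^2$ | $\delta^3$ | $\delta^5$ |
| $2$ | $\delta^3$ | $\delta^7$ | $\delta^{10}$ |
| $D$ | $\delta^{D+1}$ | $\delta^{D^2+D+1}$ | $\delta^{D^2+2D+2}$ |

**Extensions and examples.** Theorem 2 also gives the dependence on the horizon and on model smoothness. Proposition 1 covers singular and fractal invariant measures, where a different exponent is optimal. Section 5 tests the limit-cycle bound of [OMES]. The body outlines the argument, and the appendices contain full proofs.

## 2 Related work

**Return-gap bounds.** Asadi et al. (2018) bound the gap linearly in the supremum error under a contraction condition, and [OMES] moves the leading term to the invariant measure. For learned periodic dynamics, phase drift is a known obstacle to trajectory accuracy (Li & Matzakos, 2026; Zheng & Layton, 2026). Drift alone need not bias a long-run return, since two desynchronized trajectories can have the same statistics.

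**Quantitative statistical stability.** The closest earlier work is by Galatolo & Sorrentino (2020). For circle rotations of Diophantine type $\tau$, they prove Hölder stability of the invariant measure under uniform perturbations, with any exponent below $1/(\tau+1)$, and show this is essentially optimal. Tu et al. (2026) and Sorrentino et al. (2026) prove related estimates for toral flows and Mather measures. The long-run $p=\infty$ case of Theorem 2 is a variant of these results. Optimal equidistribution of badly approximable translations is also known (Brown & Steinerberger, 2020).

**Other related mechanisms.** Boshernitzan (1993) quantifies recurrence in terms of dimension, and Proposition 1 combines that idea with the classical closest-pair closing argument. Richeson & Wiseman (2008) study lengths of pseudo-orbits. Growing reachable sets by isoperimetry is a method from the study of incompressible flows (Cardaliaguet et al., 2011; Burago et al., 2017). Lemma 1 is a small-set form of the trade-off between transport cost and perimeter (Kohn & Otto, 2002; Sagiv & Steinerberger, 2020).

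**Distinctions from close relatives.** The stability results above analyze a given quasi-periodic system through its frequency. Theorem 1 holds for every Lipschitz volume-preserving map, where no frequency is available. To our knowledge it is new even for the supremum norm when $D\ge2$. We also know of no earlier sharp exponents for averaged errors on tori, including the circle.

## 3 Problem setup

Fix a policy, and let $F$ and $\hat F$ be the true and learned closed loops. Their trajectories $x_t$ and $\hat x_t$ start at the same state $x_0$. For a $1$-Lipschitz reward $r$ and a discount $\gamma$, the normalized return gap and the horizon are

$$
\Delta_\gamma:=(1-\gamma)\,|J(F)-J(\hat F)|=(1-\gamma)\Big|\sum_{t\ge0}\gamma^t\big(r(x_t)-r(\hat x_t)\big)\Big|,\qquad H:=\frac1{1-\gamma}.
$$

### 3.1 Assumptions

**Assumption 1** (Spread-out invariant measure). The set $\Gamma\subset\mathbb R^d$ is a compact connected smooth submanifold without boundary, of dimension $D\ge1$. The map $F:\Gamma\to\Gamma$ is $L$-Lipschitz. It preserves a probability measure $\mu$ whose density with respect to volume is bounded above and away from zero.

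This is the only hypothesis of the lower bound. Write $\Pi$ for the nearest-point projection onto $\Gamma$, which is smooth on a tube around $\Gamma$. If $F$ is defined on that tube, we extend models from $\Gamma$ as $F+(\hat F-F)\circ\Pi$. Our constructions therefore hide no larger errors off the attractor.

**Assumption 2** (Attracting Diophantine torus). There is a smooth diffeomorphism $\varphi:\mathbb T^D\to\Gamma$ with $F(\varphi(\theta))=\varphi(\theta+\alpha)$. For some $b\in(0,\frac12]$,

$$|k\alpha|\ge b\,k^{-1/D}\qquad(k\ge1),$$

where $|\cdot|$ is the distance to $0$ in $\mathbb T^D$. On a tube $\Omega=\{\operatorname{dist}(\cdot,\Gamma)\le R\}$ where $\Pi$ is smooth, $F$ is Lipschitz and $\operatorname{dist}(F(x),\Gamma)\le\rho\operatorname{dist}(x,\Gamma)$ for some $\rho<1$.

Such *badly approximable* vectors $\alpha$ exist in every dimension (Cassels, 1957). Assumption 2 implies Assumption 1, with $\mu$ the image of Lebesgue measure.

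### 3.2 The on-policy error

Put $\psi:=\|F-\hat F\|$ and $\|\psi\|_p:=\|\psi\|_{L^p(\mu)}$ for $1\le p\le\infty$. Then $\|\psi\|_1$ is the quantity $\bar\epsilon_\mu$ of [OMES], and $\|\psi\|_2^2$ is the on-policy MSE.

Constants $c,C>0$ may change between lines. They depend on the system and on fixed parameters, but not on the discount or the size of the model error. We write $\nu(r)=\int r\,d\nu$, and $\asymp$ for equality up to such constants.

Any $n$ balls of radius $cn^{-1/D}$ cover at most half of $\mu$. Hence

$$W_1(\nu,\mu)\ge c\,n^{-1/D}\quad\text{whenever $\nu$ is supported on at most $n$ points.}\tag{1}$$

## 4 Main results

### 4.1 The dimension barrier

**Theorem 1** (Dimension barrier). *Under Assumption 1, fix any $x_0\in\Gamma$. There are a constant $C$, positive numbers $\delta_k\to0$, $C$-Lipschitz models $\hat F_k:\Gamma\to\Gamma$, and $1$-Lipschitz rewards $r_k$ such that*

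$$
\limsup_{\gamma\to1}\Delta_\gamma\ge\delta_k
\qquad\text{and}\qquad
\|\psi\|_p\le C\,\delta_k^{\,D+1+D^2/p}\quad\text{for all }p\in[1,\infty].
$$

For the matching result, fix an integer $s\ge1$ and constants $\Lambda>0$ and $\lambda\in[0,1-\rho)$. Call $\hat F:\Omega\to\Omega$ *admissible* if:

- $u:=(\hat F-F)\circ\varphi$ is $C^{s-1}$, with $\Lambda$-Lipschitz derivatives of order $s-1$;
- $\psi(x)\le\psi(\Pi x)+\lambda\operatorname{dist}(x,\Gamma)$ on $\Omega$.

The second condition is a transverse form of the requirement $L_\psi<1-\rho$ in [OMES, Theorem 3]. Given $p$ and $\epsilon>0$, define

$$
\ell_N:=\big(\epsilon N^{-1/p}\big)^{1/(s+D/p)},\qquad
G(N):=N(\epsilon+\ell_N^{\,s}),\qquad
\kappa:=D+1+\frac Dp\Big(\frac{D+1}{s}-1\Big)_+ .
$$

**Theorem 2** (Sharp return gap on Diophantine tori). *Under Assumption 2, fix $p\in[1,\infty]$. For all sufficiently small $\epsilon$, all $\gamma\in[\frac12,1)$, and all $x_0\in\Gamma$,*

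$$\sup\Delta_\gamma\asymp\min\big\{G(H),\ \epsilon^{1/\kappa}\big\}.$$

*The supremum is over $1$-Lipschitz rewards and admissible models with $\|\psi\|_p\le\epsilon$.*

For $s=1$ we have $\kappa=D+1+D^2/p$. The models of Theorem 1 are admissible for large $k$, with $s=1$, $\lambda=0$, and a suitable $\Lambda$. So the exponent in Theorem 1 cannot be increased.

### 4.2 The three technical ingredients

We work under Assumption 1. An *$h$-chain of length $n$* is a sequence $y_0,\dots,y_n\in\Gamma$ with $\|y_{t+1}-F(y_t)\|\le h$. Its *discrepancy* is

$$\sup_{r\ 1\text{-Lipschitz}}\Big|\sum_{t<n}\big(r(y_t)-\mu(r)\big)\Big|=n\,W_1\Big(\frac1n\sum_{t<n}\delta_{y_t},\ \mu\Big).$$

The chain is a *lasso* if $y_n=y_i$ for a specified $i<n$, and a *cycle* if $i=0$. The *loop measure* of a lasso is the empirical measure of $y_i,\dots,y_{n-1}$.

The *steering time* $T(h)$ is the least $T$ such that every point can be joined to every point by an $h$-chain of length between $1$ and $T$. Let $B(h)$ be the largest discrepancy of an $h$-chain of length at most $T(h)$. Finally, put $S^h:=\{x\in\Gamma:\operatorname{dist}(x,S)\le h\}$ and $\mu_S:=\mu(\cdot\mid S)$.

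**Lemma 1** (Equidistributed sets have large boundary). *If $S\subset\Gamma$ is closed and $0<v:=\mu(S)\le\frac12$, then for every $h>0$,*

$$\mu(S^h\setminus S)\ge c\,v^{1-1/D}\,\frac{h}{h+W_1(\mu_S,\mu)}.$$

**Lemma 2** (Slow steering forces discrepancy). *For $0<h\le\frac12$, the time $T(h)$ is finite and*

$$h\,T(h)^2\le C_1\big(1+B(h)\big).$$

*In particular, $T(h)\le C/h$.*

**Lemma 3** (Biased closing). *For every $x_0\in\Gamma$ there is $\eta>0$ with the following property. For arbitrarily small $h$, some $h$-lasso from $x_0$, of length $n$ and with loop measure $\nu$, satisfies*

$$W_1(\nu,\mu)\ge\eta\,nh.$$

Thus some loop has a statistical bias comparable to the total displacement allowed along its lasso.

### 4.3 Proof sketch of Theorem 1

Suppose Lemma 3 fails for a small $\eta$, and let $D\ge2$. Close a chain at scale $h$ using a chain at scale $2h$. The resulting cycle has little bias, so

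$$B(h)\le B(2h)+C\eta\,hT(h)^2.$$

By Lemma 2, $hT(h)^2$ then grows only like a small power of $1/h$. On the other hand, (1) shows that nearly unbiased cycles must be long, which forces $T(h)\ge ch^{-D/(D+1)}$. These estimates contradict each other. The circle needs a separate argument.

A lasso of length $n$ can be made into an orbit of a Lipschitz model using at most $n$ bumps of height and width $O(h)$. The on-policy error is $O(h(nh^D)^{1/p})$. The bias is at least $c\max\{nh,n^{-1/D}\}$, by Lemma 3 and (1). Eliminating $n$ and $h$ gives the exponent. Appendix A supplies the details.

### 4.4 Consequences

**Corollary 1** (Limit on statistical stability). *Under Assumption 1, there are Lipschitz maps $\hat F$ arbitrarily close to $F$ in the uniform norm, with attracting periodic orbits whose invariant measures $\hat\mu\ne\mu$ satisfy*

$$W_1(\mu,\hat\mu)\ge c\,\|F-\hat F\|_\infty^{1/(D+1)}.$$

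Without manifold structure, a weaker barrier remains. It still rules out a linear long-run bound in the mean error or the root MSE.

**Proposition 1** (Arbitrary attractors of positive dimension). *Let $F$ be a Lipschitz self-map of a compact set $\Gamma\subset\mathbb R^d$. Let $\mu$ be an ergodic invariant probability measure that gives mass at most $C\ell^D$ to every ball of radius $\ell$, for some real $D>0$. There are $\delta_k\to0$, uniformly Lipschitz models $\Gamma\to\mathbb R^d$, $1$-Lipschitz rewards, and initial states whose learned trajectories stay in $\Gamma$, such that*

$$\lim_{\gamma\to1}\Delta_\gamma\ge\delta_k>0,\qquad\|\psi\|_p\le C\delta_k^{\,1+D/p}.$$

*For every $D$ and $p$, the exponent $1+D/p$ is optimal in this class.*

## 5 Examples

**A limit cycle.** Let $F$ rotate the unit circle by the golden angle and contract the radius toward one. Replace the rotation number by a continued-fraction convergent $j/q$, and extend the error constantly along radii. Then $\psi$ is a constant of order $q^{-2}$. By (1), some reward has long-run gap at least $c/q$. This is the rational-approximation mechanism of Galatolo & Sorrentino.

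Since $L_\psi=0$, the bound in [OMES, Proposition 3] would give $O(q^{-2})$. That proposition, whose phase argument is presented there as informal, therefore fails for deterministic cycles if its phase assumption means unique ergodicity. Theorem 1 shows that other dynamics on the cycle cannot restore a linear bound.

**The role of the horizon.** On the same system, with $s=p=1$, Theorem 2 gives

$$\sup\Delta_\gamma\asymp\min\big\{\sqrt{H\epsilon},\ \epsilon^{1/3}\big\}.$$

The gap stops growing at $H\asymp\epsilon^{-1/3}$.

**The role of smoothness.** For $s\ge2$, the law on the circle becomes $\min\{H\epsilon,\sqrt\epsilon\}$ whenever $H\ge\epsilon^{-1/2}$, that is, $\sqrt\epsilon$. In dimension $D$, averaged and supremum errors give the same long-run exponent exactly when $s\ge D+1$. Further smoothness does not help.

## 6 Limitations and extensions

Theorem 1 holds along a sequence of accuracies, which may be sparse. Its models and rewards are chosen adversarially, so it limits certificates and says nothing about what a particular training algorithm will produce. Its model errors have bounded Lipschitz constants, which need not be small. On tori, Theorem 2 allows any $\Lambda>0$, but we do not know whether Theorem 1 holds with arbitrarily small Jacobian error. All results concern deterministic systems started on the invariant set. They do not conflict with the stochastic bounds of [OMES].

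## 7 Conclusion

A deterministic system with an ergodic invariant measure of positive dimension cannot have a horizon-uniform linear on-policy certificate for Lipschitz models. For volume-like measures on $D$-manifolds, the best possible Hölder exponent in the $L^p$ error is exactly $1/(D+1+D^2/p)$, and Diophantine tori achieve it.

## A Full proof of Theorem 1

### A.1 Proof of Lemma 1

Let $U$ be either $\Gamma$ or a geodesic ball of radius at most $2\ell_0$, where $\ell_0$ is a small constant. The Sobolev–Poincaré inequality states that, for Lipschitz $f$,

$$\inf_{m\in\mathbb R}\|f-m\|_{L^{D/(D-1)}(U,\mu)}\le C\int_U|\nabla f|\,d\mu.$$

For $\Gamma$, see Hebey (1999). For small balls this is the Euclidean inequality in normal coordinates, and for $D=1$ it is the fundamental theorem of calculus. Applying it to $f=(1-\operatorname{dist}(\cdot,S)/h)_+$ gives

$$\mu\big(U\cap(S^h\setminus S)\big)\ge ch\,\min\{\mu(U\cap S),\,\mu(U\setminus S^h)\}^{1-1/D}\tag{2}$$

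whenever the minimum is positive.

Put $g=\mu(S^h\setminus S)$, $W=W_1(\mu_S,\mu)$, and $\ell=h+KW$, where $K$ is a large constant. It suffices to prove $g\ge chv^{1-1/D}/\ell$.

Suppose first that $\ell>\ell_0$. If $g\ge\frac14$, there is nothing to prove. Otherwise $\mu(\Gamma\setminus S^h)\ge\frac14$, and (2) with $U=\Gamma$ gives the claim.

Now let $\ell\le\ell_0$. Take a maximal $\ell$-separated set in the geodesic distance, which is comparable to the Euclidean one. The balls $U_i$ of radius $2\ell$ around its points have bounded overlap. They carry a $C/\ell$-Lipschitz partition of unity $\chi_i$ with $m_i:=\mu(\chi_i)\asymp\ell^D$.

Put $\sigma_i=\int_S\chi_i\,d\mu$, and call $i$ *light* if $\sigma_i\le\frac32vm_i$. Let $\chi$ be the sum of $\chi_i$ over all other indices. Then $\chi$ is $C/\ell$-Lipschitz and $\mu(\chi)\le\frac23$. For $K$ large,

$$\mu_S(\chi)\le\tfrac23+CW/\ell\le\tfrac56,\qquad\text{so}\qquad\sum_{i\text{ light}}\sigma_i\ge v/6.$$

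Fix a light $i$ with $\sigma_i>0$, and let $g_i=\mu(U_i\cap(S^h\setminus S))$. We have $\mu(U_i\cap S)\ge\sigma_i$ and $\mu(U_i\setminus S)\ge m_i-\sigma_i\ge m_i/4$.

If $g_i\le m_i/8$, then $\mu(U_i\setminus S^h)\ge m_i/8\ge\sigma_i/8$, and (2) gives $g_i\ge ch\sigma_i^{1-1/D}$. If $g_i>m_i/8$, the same bound follows from $m_i\ge c\ell m_i^{1-1/D}$ and $\ell\ge h$. Since $\sigma_i\le Cv\ell^D$, in both cases

$$g_i\ge\frac{ch\,\sigma_i}{\ell\,v^{1/D}}.$$

Sum over the light indices and use bounded overlap. ∎

### A.2 Proof of Lemma 2

*Step 1: reachable sets.* Fix $x,y\in\Gamma$. Define increasing sequences of compact sets by

$$A_0=\{F(x)\},\quad A_{k+1}=A_k\cup F(A_k^h),\qquad R_0=\{y\},\quad R_{k+1}=R_k\cup F^{-1}(R_k^h).$$

Every point of $A_k$ is reached from $x$ by an $h$-chain of length between $1$ and $k+1$. Every point of $R_k$ reaches $y$ in at most $k$ steps. If both sets have measure above $\frac12$, they intersect, so $x$ reaches $y$ in at most $2k+1$ steps. By invariance, $\mu(A_1),\mu(R_1)\ge ch^D$.

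Let $S$ be a term of either sequence. Write $v=\mu(S)$, and let $a$ be the increase in measure at the next step. We claim that

$$a\ge\mu(S^h\setminus S)\qquad\text{and}\qquad a\ge\mu(S\setminus F^{-1}S).\tag{3}$$

For $A_k$, use invariance and $F^{-1}A_{k+1}\supseteq A_k^h\cup F^{-1}A_k$. For $R_k$, use invariance and the definition of $R_{k+1}$.

By Lemma 1, $a\ge chv^{1-1/D}$ while $0<v\le\frac12$. So $T:=T(h)$ is finite. Write $B=B(h)$.

*Step 2: slowly growing sets are equidistributed.* Let $r$ be $1$-Lipschitz with $\mu(r)=0$, and put $r_k=\sum_{t<k}r\circ F^t$. True orbit segments are $h$-chains, so $|r_k|\le B$ for $k\le T$. The function $V=T^{-1}\sum_{k<T}r_k$ satisfies

$$|V|\le B,\qquad r=r_T/T+V-V\circ F.$$

Invariance gives $\int_SV\,d\mu=\int_{F^{-1}S}V\circ F\,d\mu$. By (3), $\mu(S\,\triangle\,F^{-1}S)\le2a$. Integrating over $S$ and taking the supremum over $r$ yields

$$W_1(\mu_S,\mu)\le B/T+2Ba/v.$$

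*Step 3: growth.* For $0<v\le\frac12$, Lemma 1 and (3) now give

$$a\,(h+B/T)+2Ba^2/v\ge ch\,v^{1-1/D}.$$

One of the two terms on the left is at least half the right side. In either case,

$$a\ge\frac{v^{1-1/(2D)}}{\tau},\qquad\tau:=C\Big(1+\frac{B}{hT}+\sqrt{B/h}\Big).$$

Each sequence therefore spends at most $1+C\tau2^{-i/(2D)}$ steps with measure in $(2^{-i-1},2^{-i}]$. Only $O(\log(1/h))$ values of $i\ge1$ occur. Summing, we obtain

$$T\le C\Big(\log\frac1h+\frac{B}{hT}+\sqrt{B/h}\Big).$$

Whichever term dominates, $hT^2\le C_1(1+B)$. Since $B\le T\operatorname{diam}\Gamma$, it follows that $T\le C/h$. ∎

### A.3 Proof of Lemma 3

*The case $D\ge2$.* Put $\eta=1/(72C_1)$, and suppose the conclusion fails for all $h\le h_0$, where $h_0\le\frac12$. Any $h$-cycle can be reached from $x_0$ in at most $T(h)$ steps. So for $h\le h_0$, an $h$-cycle of length $m$ and empirical measure $\nu$ satisfies

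$$W_1(\nu,\mu)\le\eta h\,(m+T(h)).\tag{4}$$

Let $h_j=2^{-j}h_0$, $T_j=T(h_j)$, and $B_j=B(h_j)$. Note that $T_{j-1}\le T_j$.

Take any $h_j$-chain of length at most $T_j$. Join its end to its start by an $h_{j-1}$-chain of length at most $T_{j-1}$. The result is an $h_{j-1}$-cycle of length at most $2T_j$. By (4), its discrepancy is at most $12\eta h_jT_j^2$. The added piece has discrepancy at most $B_{j-1}$. Subtracting that piece and applying Lemma 2,

$$B_j\le B_{j-1}+12\eta h_jT_j^2\le B_{j-1}+\tfrac16(1+B_j).$$

Thus $1+B_j\le(6/5)^j(1+B_0)$, and Lemma 2 gives $h_jT_j^2\le C(6/5)^j$.

There is also an $h_j$-cycle of length at most $T_j$. For this cycle, (1) and (4) give $cT_j^{-1/D}\le2\eta h_jT_j$. Hence

$$T_j\ge c\,h_j^{-D/(D+1)}\ge c\,h_j^{-2/3},\qquad h_jT_j^2\ge c\,2^{j/3}.$$

Since $2^{1/3}>6/5$, this is a contradiction.

*The case $D=1$.* A bi-Lipschitz change of coordinates identifies $(\Gamma,\mu)$ with $\mathbb R/\mathbb Z$ and Lebesgue measure. This affects only constants.

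If $F$ has a periodic orbit, steer into it. The resulting lasso has length $O(1/h)$ by Lemma 2, and its loop has a fixed positive distance from $\mu$. This proves the claim.

Otherwise $F$ has degree one, since any other degree forces a fixed point. Let $\tilde F$ be a lift, and let $\alpha$ be the mean of $\tilde F-\mathrm{id}$. For $m\ge1$, the continuous periodic function $\tilde F^m-\mathrm{id}$ has mean $m\alpha$ and takes no integer value. So $\alpha$ is irrational, and $\lfloor\tilde F^m(z)-z\rfloor=\lfloor m\alpha\rfloor$ for all $z$. Consequently the orbit $(x_t)$ has the same cyclic order as $(t\alpha)$.

Choose a large $q$ with $|\alpha-j/q|<q^{-2}$ for some $j$ coprime to $q$. Any $q$ consecutive multiples of $\alpha$ lie at distance less than $1/q$ from distinct points of a grid of mesh $1/q$. The first $q$ multiples therefore cut the circle into open gaps of length at most $3/q$. Each gap contains at most five multiples with $2q\le t<3q$, so those multiples visit at least $q/5$ gaps.

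By cyclic order, the points $x_t$ with $2q\le t<3q$ visit at least $q/5$ of the gaps cut out by $x_0,\dots,x_{q-1}$. Some such $x_t$ thus lies in a gap of length at most $5/q$.

Put $h=3/q^2$. The endpoints of $h$-chains of length $t-q$ from $x_q$ form a connected set containing $x_t$. Its length is at least $\min\{1,2qh\}=6/q$, because $F$ does not decrease the measure of a compact set and each thickening adds $2h$. The set must therefore contain an endpoint $x_i$ of the gap, with $i<q$.

Following the true orbit to $x_q$ and then steering to $x_i$ gives a lasso of length $n<3q$. By (1), $W_1(\nu,\mu)\ge c/q\ge c'nh$. ∎

### A.4 From lassos to models

**Lemma 4.** *Let $h$ be small and let $r$ be $1$-Lipschitz. Consider an $h$-lasso from $x_0$ of length $n$, with loop measure $\nu$. There is a $C$-Lipschitz model $\hat F:\Gamma\to\Gamma$ whose trajectory from $x_0$ enters an attracting periodic orbit with invariant measure $\hat\mu$, and*

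$$\hat\mu(r)\ge\nu(r)-h,\qquad\|\psi\|_p\le Ch\min\{1,nh^D\}^{1/p}.$$

*Proof.* Choose a maximal $h$-separated subset of $\Gamma$ containing $x_0$. Round the lasso to nearest points of this set by a fixed rule. The result is a walk in a directed graph whose edges $z\to z'$ satisfy $\|z'-F(z)\|\le(L+2)h$.

The rounded loop decomposes into simple cycles, and one of them has mean reward at least $\nu(r)-h$. Join $x_0$ to this cycle by a shortest directed path. We obtain at most $n$ distinct vertices $z$, each with one successor $z^+$.

Let $\chi_z$ be a $C/h$-Lipschitz cutoff with values in $[0,1]$. It equals one within distance $h/4$ of $z$ and vanishes from distance $h/2$ on. Set

$$\hat F=\Pi\Big(F+\sum_z\chi_z\,(z^+-F)\Big).$$

The sets $\{\chi_z>0\}$ are disjoint, and $\|z^+-F\|\le Ch$ on each. So $\hat F$ is well defined and $C$-Lipschitz, and it equals $z^+$ near $z$. Also $\psi\le Ch$, and $\psi$ vanishes outside a set of measure at most $Cnh^D$. ∎

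### A.5 Proof of Theorem 1 and Corollary 1

Take a lasso from Lemma 3, and put $m=\max\{nh,n^{-1/D}\}$. Then

$$h=(nh)\,n^{-1}\le m^{D+1},\qquad nh^D=(nh)\,h^{D-1}\le m^{D^2}.$$

By Lemma 3, (1), and Kantorovich–Rubinstein duality, some $1$-Lipschitz $r$ has $\nu(r)-\mu(r)\ge cm$. Since $h/m\le h^{D/(D+1)}\to0$, Lemma 4 gives, for small $h$,

$$\hat\mu(r)-\mu(r)\ge cm,\qquad\|\psi\|_p\le C\min\{h,\ m^{D+1+D^2/p}\}.\tag{5}$$

The case $p=\infty$ proves Corollary 1.

Let $\mu_0$ be a weak limit point of $(1-\gamma)\sum_t\gamma^t\delta_{x_t}$ as $\gamma\to1$. For any model from Lemma 4,

$$\limsup_{\gamma\to1}\Delta_\gamma\ge\hat\mu(r)-\mu_0(r).$$

If $\mu_0=\mu$, then (5) proves the theorem with $\delta=c\min\{m,h^{1/(D^2+D+1)}\}$.

If $\mu_0\ne\mu$, choose a $1$-Lipschitz $r$ with $a:=\mu(r)-\mu_0(r)>0$. By invariance, there are arbitrarily long true orbit segments with mean reward at least $\mu(r)$. Close a sufficiently long one in at most $T(h)$ steps, and steer into it from $x_0$. This gives a lasso with $\nu(r)\ge\mu(r)-h$. Lemma 4 then yields a gap of at least $a-2h$ with $\|\psi\|_\infty\le Ch$. Take $\delta=h^{1/(D^2+D+1)}$ for small $h$. ∎

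## B Full proof of Theorem 2

After translating the phase, assume $x_0=\varphi(0)$. The function $G$ is increasing and concave, and $G(2N)\le2G(N)$. We repeatedly use the identity

$$\ell_N^{\,s}=(N\ell_N^D)^{-1/p}\,\epsilon.\tag{6}$$

### B.1 Two preliminary lemmas

**Lemma 5** (Sampling). *Let $\hat F$ be admissible with $\|\psi\|_p\le\epsilon$. If $\theta_1,\dots,\theta_N$ are $\frac b2N^{-1/D}$-separated, then $\sum_i\|u(\theta_i)\|\le CG(N)$.*

*Proof.* Put $\ell=\min\{\ell_N,\frac b4N^{-1/D}\}$. The open balls $U_i$ of radius $\ell$ around the points are disjoint. On $U_i$, the function $u$ is within $C\ell^s$ of its Taylor polynomial of degree $s-1$. Equivalence of norms on polynomials, rescaled to $U_i$, gives

$$\|u(\theta_i)\|\le C\ell^{-D}\int_{U_i}\|u\|+C\ell^s.$$

By Hölder's inequality, the sum is at most $CN\big((N\ell^D)^{-1/p}\epsilon+\ell^s\big)$. For either value of $\ell$, this is at most $CG(N)$, using (6) when $\ell=\ell_N$. ∎

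**Lemma 6** (Periodic approximation). *For every integer $Q\ge1$, there are an integer $q\in[cQ,Q]$ and $w\in\mathbb R^D$ such that $q(\alpha+w)=0$ in $\mathbb T^D$ and $\|w\|\asymp Q^{-1-1/D}$. The subgroup $Z$ generated by $\alpha+w$ is $cQ^{-1/D}$-separated. The uniform measure on any coset of $Z$ is within $CQ^{-1/D}$ of Lebesgue measure in $W_1$.*

*Proof.* Dirichlet's theorem gives $1\le q\le Q$ with $|q\alpha|\le CQ^{-1/D}$. Assumption 2 forces $q\ge cQ$ and $|q\alpha|\ge bQ^{-1/D}$. Choose $w$ with $q(\alpha+w)=0$ and $\|w\|=|q\alpha|/q$.

For a small constant $c_1$, the points $k(\alpha+w)$ with $0\le k\le c_1Q$ are $\frac b2Q^{-1/D}$-separated, by Assumption 2. Let $0\ne z\in Z$. The points $k(\alpha+w)+jz$, with $k$ in this range and $0\le j<\frac b4Q^{-1/D}/|z|$, are then distinct. Since $Z$ has at most $Q$ elements, $|z|\ge cQ^{-1/D}$.

The preimage of $Z$ in $\mathbb R^D$ is therefore a lattice with shortest vector at least $cQ^{-1/D}$ and covolume at most $1/(c_1Q)$. By Minkowski's second theorem (Cassels, 1957), the product of its successive minima is at most $C$ times its covolume. All these minima, and hence the covering radius, are thus at most $CQ^{-1/D}$. Transporting each Voronoi cell to its center gives the last claim. ∎

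### B.2 Upper bound

*Step 1: reduction to the phase.* Write

$$\Pi\hat x_t=\varphi(\theta_t),\quad d_t=\operatorname{dist}(\hat x_t,\Gamma),\quad e_t=\|u(\theta_t)\|,\quad j_t=|\theta_{t+1}-\theta_t-\alpha|.$$

Admissibility and the Lipschitz bounds on $F$ and $\varphi^{-1}$ give

$$d_{t+1}\le(\rho+\lambda)d_t+e_t,\qquad j_t\le C(d_t+d_{t+1}+e_t).$$

Lemma 5 with $N=1$ gives $e_t\le CG(1)$. Since $d_0=0$, we also have $d_t\le CG(1)$. Summing the recursions over any time interval $I$ gives

$$\sum_{t\in I}j_t\le C\Big(G(1)+\sum_{t\in I}e_t\Big).$$

By Lemma 5, if $I$ has $N$ elements and its phases are $\frac b2N^{-1/D}$-separated, then

$$\sum_{t\in I}j_t\le C_2G(N).\tag{7}$$

*Step 2: separation persists.* Let $n$ be the largest integer with $C_2G(n)\le\frac b2n^{-1/D}$. It tends to infinity as $\epsilon\to0$, and maximality gives $n^{1/D}G(n)\asymp1$. With $\kappa'=D+1+\frac Dp(\frac{D+1}s-1)$,

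$$n^{1/D}G(n)=n^{(D+1)/D}\epsilon+\big(n^{\kappa'/D}\epsilon\big)^{s/(s+D/p)}.$$

Since $\kappa=\max\{D+1,\kappa'\}$, it follows that

$$G(n)\asymp n^{-1/D}\asymp\epsilon^{1/\kappa}.\tag{8}$$

We claim that (7) holds for every interval with $N\le n$ elements. For $N=1$, separation is vacuous. Suppose the claim holds for $N-1$. Any two phases in an interval with $N$ elements are then at distance at least

$$bN^{-1/D}-C_2G(N-1)\ge\tfrac b2N^{-1/D}.$$

So (7) applies, which completes the induction. In particular,

$$\|x_t-\hat x_t\|\le CG(N)\qquad(t\le N\le n).\tag{9}$$

*Step 3: averaging.* Let $M_N=N^{-1}\sum_{t<N}(r(x_t)-r(\hat x_t))$. For $N\le n$, (9) gives $|M_N|\le CG(N)$.

For $N>n$, apply Lemma 6 with $Q=n$. Consider any $q$ consecutive states of either trajectory. By (7), they lie within $Cn^{-1/D}$ of the points $\varphi(\theta+k(\alpha+w))$, $0\le k<q$, for some $\theta$. These phases cover a coset of $Z$ uniformly. The mean reward of the block is therefore within $Cn^{-1/D}$ of $\mu(r)$.

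Split $[0,N)$ into an initial piece of length less than $q$, followed by blocks of length $q$. Using (9) on the initial piece gives $|M_N|\le CG(n)$. Thus, for every $N$,

$$|M_N|\le C\min\{G(N),G(n)\}.$$

Finally,

$$\Delta_\gamma=\Big|\sum_{N\ge1}(1-\gamma)^2N\gamma^{N-1}M_N\Big|.$$

The weights form a probability distribution with mean $(1+\gamma)H\le2H$. Jensen's inequality and (8) give the upper bound.

### B.3 Lower bound

*Constructing models.* Fix $c_0\in(0,\frac12]$. Let $Z\subset\mathbb T^D$ be $c_0N^{-1/D}$-separated, with at most $N$ points. We claim there is $c_3>0$ such that, whenever

$$\|w\|\le c_3\,G(N)/N,\tag{10}$$

some admissible model with $\|\psi\|_p\le\epsilon$ advances every phase in $Z$ by $\alpha+w$.

Set $\hat F(\varphi(\theta))=\varphi(\theta+\alpha+w\chi(\theta))$, and choose $\chi$ as follows.

- If $\ell_N>\frac{c_0}2N^{-1/D}$, take $\chi\equiv1$. By (6), $\|w\|\le Cc_3\epsilon$.
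- Otherwise, let $\chi$ be a sum of rescaled smooth bumps of height one and radius $\ell_N$, centered on $Z$. By (6), $\ell_N^s\ge\epsilon$, so $\|w\|\le2c_3\ell_N^s$.

In both cases $w\chi$ has $C^s$ norm at most $Cc_3$ and, by (6), $L^p$ norm at most $Cc_3\epsilon$. Since $\varphi$ is smooth, the same bounds hold for $u$. Extend the error to $\Omega$ through $\Pi$. For small $c_3$, the extension preserves $\Omega$ and is admissible, which proves the claim.

We define rewards in phase coordinates. After multiplication by a fixed constant, they extend to $1$-Lipschitz functions on $\mathbb R^d$.

*Short horizons: $6H\le n$.* Put $N=\lceil5H\rceil\le n$, and take $\|w\|=\min\{c_3,C_2\}\,G(N)/N$. Then $N\|w\|\le\frac b2N^{-1/D}$. The set $Z=\{t(\alpha+w):0\le t<N\}$ is therefore $\frac b2N^{-1/D}$-separated, and the construction makes the learned trajectory follow it. Let

$$r(\theta)=\min\Big\{\min_{0\le k<N}|\theta-k\alpha|,\ N\|w\|\Big\}.$$

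For $t<N$, the true reward is zero and the learned reward is $t\|w\|$. At later times, both lie in $[0,N\|w\|]$. Since $\gamma\ge\frac12$, $\gamma^N\le e^{-5}$, and $N\le6H$, the gap is at least

$$\|w\|\Big((1-\gamma)\sum_{t<N}t\gamma^t-N\gamma^N\Big)=\|w\|\big(\gamma H-\gamma^N(2N+\gamma H)\big)\ge\tfrac13H\|w\|\ge cG(H).$$

*Long horizons: $6H>n$.* Take $w$ and $Z$ from Lemma 6 with $Q=Kn$, where $K$ is a large fixed integer. By (8),

$$G(Q)\ge G(n)\ge cK^{1/D}Q^{-1/D}.$$

So (10) holds with $N=Q$ once $K$ is large. The learned trajectory then stays in $Z$.

For $r=\operatorname{dist}(\cdot,Z)$, the learned reward is always zero, and the true reward is $f_t=\operatorname{dist}(tw,Z)$. Choose $k=\lfloor cn\rfloor$ with $c$ small enough that $k\le H$ and $f_k=k\|w\|$. Because $Z$ is a group, $f_t+f_{t+k}\ge f_k$ for all $t$. Also $\gamma^k\ge\gamma^H\ge\frac14$. Hence

$$(1-\gamma)\sum_t\gamma^tf_t\ge\tfrac12(1-\gamma)\sum_t\gamma^{t+k}(f_t+f_{t+k})\ge\tfrac18k\|w\|\ge c\,\epsilon^{1/\kappa}.\qquad∎$$

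## C Proof of Proposition 1

*The barrier.* Let $E_m$ be the minimum of $\int\operatorname{dist}(\cdot,Z)\,d\mu$ over sets $Z\subset\Gamma$ with at most $m$ points. Compactness gives $E_m\to0$, and the argument for (1) gives $E_m\ge cm^{-1/D}$. Hence $E_{4m}\ge4^{-2/D}E_m$ for infinitely many $m$.

Fix such an $m$ and an optimal $Z$. By invariance and the ergodic theorem, some $\mu$-generic orbit satisfies

$$\sum_{t<4m}\operatorname{dist}(x_t,Z)\le4mE_m.$$

Its points are distinct, because $\mu$ has no atoms. At least $2m$ of the first $4m$ points lie within $2E_m$ of $Z$, so two of them share a center. The closest pair $x_i,x_j$ with $i<j<4m$ is therefore at distance $h\le4E_m$.

Let $\chi$ be a cutoff around $x_j$ as in Lemma 4, and set $\hat F=F+\chi\,(x_{i+1}-F)$. Its Lipschitz constant is bounded independently of $m$, and $\|\psi\|_p\le Ch^{1+D/p}$. By the choice of the pair, $x_{i+1},\dots,x_j$ is a cycle of $\hat F$.

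Start at $x_j$, and let the reward be the distance to this cycle. The learned reward is zero, while the true long-run average is at least $E_{4m}$. Take $\delta=E_{4m}$, so that $h\le C\delta$.

*Optimality.* Let $F(x)=x+1$ on the $2$-adic integers, with Haar measure and the ultrametric $|x-y|_2^{1/D}$. For an integer $d>D$, grouping binary digits in blocks of $d$ embeds this space bi-Lipschitzly in $\mathbb R^d$, as a Cantor set with contraction ratio $2^{-d/D}$.

Balls of radius $\ell\le1$ have measure comparable to $\ell^D$. A uniformly bounded, uniformly Lipschitz $\psi$ therefore satisfies $\|\psi\|_\infty^{1+D/p}\le C\|\psi\|_p$. Since $F$ is an ultrametric isometry, any learned trajectory that stays in $\Gamma$ obeys $\|x_t-\hat x_t\|\le C\|\psi\|_\infty$ for all $t$. Thus $\Delta_\gamma^{1+D/p}\le C\|\psi\|_p$. ∎

## References

- [OMES] *On-Policy Model Error Suffices: An Invariant-Measure Return-Gap Bound for Model-Based Reinforcement Learning.*
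- K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.
- M. Boshernitzan. Quantitative recurrence results. *Invent. Math.*, 1993.
- L. Brown, S. Steinerberger. On the Wasserstein distance between classical sequences and the Lebesgue measure. *Trans. AMS*, 2020.
- D. Burago, S. Ivanov, A. Novikov. A survival guide for feeble fish. *Algebra i Analiz*, 2017.
- P. Cardaliaguet, J. Nolen, P. Souganidis. Homogenization and enhancement for the G-equation. *Arch. Ration. Mech. Anal.*, 2011.
- J. W. S. Cassels. *An Introduction to Diophantine Approximation.* Cambridge, 1957.
- S. Galatolo, A. Sorrentino. Quantitative statistical stability and linear response for irrational rotations and diffeomorphisms of the circle. arXiv:2006.15937, 2020.
- E. Hebey. *Nonlinear Analysis on Manifolds: Sobolev Spaces and Inequalities.* Courant Lecture Notes, 1999.
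- R. Kohn, F. Otto. Upper bounds on coarsening rates. *Comm. Math. Phys.*, 2002.
- Z. Li, N. Matzakos. Long-time trajectory approximation via SA-NODEs: model predictive and Floquet strategies. arXiv:2608.10738, 2026.
- D. Richeson, J. Wiseman. Chain recurrence rates and topological entropy. arXiv:0801.1635, 2008.
- A. Sagiv, S. Steinerberger. Transport and interface: an uncertainty principle for the Wasserstein distance. *SIAM J. Math. Anal.*, 2020.
- A. Sorrentino, J. Zhang, S. Zhu. Statistical regularity and linear response of Mather measures for Tonelli Lagrangian systems. arXiv:2603.11576, 2026.
- S. Tu, J. Zhang, S. Zhu. Convergence rate of Birkhoff average for toral quasi-periodic rotations and applications. arXiv:2608.02489, 2026.
- K. Zheng, A. Layton. Why directly learning periodic trajectories can fail. arXiv:2609.32254, 2026.
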